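\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\bf\large LOCAL GAUSSIAN APPROXIMATION FOR DEEP NEURAL NETWORKS: THE RESOLUTION OF UNIVERSALITY}
\author{Claude}
\date{Autonomous unpublished manuscript}
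\maketitle

\begin{abstract}
A wide neural network with discrete random weights is close in law to a Gaussian vector, yet singular to it. We ask down to what scale the two agree. For $L-1$ hidden layers of width $n$, general weights, no biases, and any non-constant Lipschitz activation, we prove a local Gaussian approximation down to the scale $n^{-(L-1)/2}$, assuming that the first limiting covariance matrix is invertible. If the activation has a non-zero continuous $k$th derivative on some interval, the scale improves to $n^{-(1+k+\cdots+k^{L-2})/2}$. This exponent is optimal for every $k$ and $L$. For smooth non-polynomial activations, two hidden layers already reach every polynomial scale. For ReLU networks with integer weights we also find the individual point probabilities. They are given by the Gaussian density times an explicit arithmetic factor, which is not universal.
\end{abstract}

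\section{Introduction}

\begin{table}[t]
\centering\small
\begin{tabular}{|c|c|c|c|}\hline
Source & Biases & Activation & Conclusion\\ \hline
\citet{BR} & not needed & Lip & $W_1$, rate $n^{-6^{-(L-1)}+\epsilon}$\\ \hline
\citet{Ca} & Gaussian & Lip & convex distance, rate $n^{-1/2}$\\ \hline
\citet{GKR} & none & smooth, bounded & $W_2$, rate slower than $n^{-1/2}$\\
 & Gaussian & $C^3_b$ & TV, rate $n^{-1/2}$\\ \hline
Theorem~\ref{thm:main} & none & Lip & local, scale $n^{-(L-1)/2}$\\
 & none & Lip, order $\geq k$ & local, scale $n^{-(1+k+\cdots+k^{L-2})/2}$\\ \hline
Theorem~\ref{thm:relu} & none & ReLU & point probabilities\\ \hline
\end{tabular}
\caption{Finite-dimensional Gaussian approximation for deep networks with non-Gaussian weights and hidden widths proportional to $n$. Lip means Lipschitz and TV means total variation. All rows except the first involve a non-degeneracy assumption on the limiting covariances.}
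\label{tab}
\end{table}

A fully connected neural network with $L\geq2$ layers is built from an activation $\sigma:\R\to\R$, acting on each coordinate, and weight matrices $W^{(\ell)}\in\R^{n_{\ell+1}\times n_\ell}$. It is the last of the functions
\begin{equation}\label{eq:net}
F^{(1)}(x)=W^{(0)}x,\qquad F^{(\ell+1)}(x)=W^{(\ell)}\sigma\bigl(F^{(\ell)}(x)\bigr),\quad \ell=1,\ldots,L-1.
\end{equation}
We keep $L$, $n_0$ and $n_L$ fixed and let the hidden widths $n_1,\ldots,n_{L-1}$ grow. For independent, centered and suitably scaled weights, $F^{(L)}$ then converges in law to a Gaussian process. This goes back to \citet{Neal} for one hidden layer and to \citet{Lee} and \citet{Matthews} for deep networks. \citet{Hanin} proved that the limit is universal: after the first layer, it depends on the weights only through their variances.

Universality cannot hold at all scales. A network whose weights are scaled random signs takes finitely many values at each input, so its total variation distance from a non-degenerate Gaussian limit is one. We ask \emph{at what resolution such a network stops looking Gaussian, and what is seen at that resolution}. With one hidden layer the output is a sum of independent vectors, and the scale is the classical $n_1^{-1/2}$. We show that each further layer refines the scale, by an amount governed by how far $\sigma$ is from being piecewise linear.

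The question arises in at least two ways. First, the probability that a random network fits a data set to within a small tolerance is a local probability. For binary networks \citep{CBD} it is the proportion of all networks that fit the data. Conditioning on this event is Bayesian inference with vanishing noise, and weak convergence, which handles a fixed noise level \citep{Hron}, says nothing about it. Second, Gaussian biases are irrelevant to bounds in transport metrics, as noted by \citet{BR}, but they are assumed in the existing total variation bounds for general weights. One would like to know how much added noise is really necessary.

Earlier quantitative results divide according to the law of the weights. Gaussian weights make the output conditionally Gaussian, and there is no discreteness to overcome; see \citet{BT}, \citet{FHMNP} and \citet{CP}. For general weights, \citet{BGRS} give bounds at the process level. \citet{BR}, whose model we adopt, bound the Wasserstein-$1$ distance for finite-dimensional distributions. \citet{Ca} obtains the rate $n^{-1/2}$ in the presence of Gaussian biases, and \citet{GKR} treat smooth activations both with and without biases. Table~\ref{tab} summarizes these results. In the absence of biases, none of them determines the probability of a set of diameter below $n^{-1/2}$, and we know of no earlier local limit theorem for deep networks with discrete weights.

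The closest phenomena that we know come from outside this literature. \citet{KS} show that typical coefficients improve the Berry--Esseen bound for a weighted sum of discrete variables from $n^{-1/2}$ to $n^{-1}$. \citet{Costello} shows that a bilinear form in random signs has no atom much larger than $n^{-1}$ unless it is nearly degenerate. \citet{AP} derive small ball estimates for discrete summands from a weak Cram\'er condition, and \citet{BM} study sums perturbed by a small continuous noise. In a network the coefficients of each sum are nonlinear functions of earlier discrete sums, so a condition of Cram\'er type has to be proved anew at each layer, on a longer range of frequencies.

\subsection{Main results}

Write $W^{(\ell)}_{ij}=\xi^{(\ell)}_{ij}/\sqrt{n_\ell}$. Throughout, the $\xi^{(\ell)}_{ij}$ are independent and centered with variances $c_w^{(\ell)}>0$, and the rows of each matrix are identically distributed. Entries within a row may have different laws. Fix inputs $\chi=(x_1,\ldots,x_s)$, and regard $F^{(\ell)}(\chi)$ as an $n_\ell\times s$ matrix with rows $F_i^{(\ell)}\in\R^s$. To describe the limit, put $G^{(1)}=F^{(1)}$, and let $G^{(\ell+1)}(\chi)$ have independent centered Gaussian rows $G_i^{(\ell+1)}$ with covariance
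\begin{equation}\label{eq:cov}
K^{(\ell+1)}=c_w^{(\ell)}\,\E\bigl[\sigma(G_1^{(\ell)})^{\otimes2}\bigr],\qquad\text{where } h^{\otimes2}=hh^{\mathsf T}.
\end{equation}
We assume that $K^{(2)}$ is invertible. If $\sigma$ is continuous and non-constant, then $\sum_a u_a\sigma(z_a)$ vanishes identically on $\R^s$ only for $u=0$, so $K^{(3)},\ldots,K^{(L)}$ are invertible as well. Thus $G^{(L)}(\chi)$ has a density $\varphi$ on $\R^D$, where $D=sn_L$.

For $k\geq1$, say that $\sigma$ has \emph{order at least $k$} if, on some open interval, its derivative $\sigma^{(k-1)}$ exists and is Lipschitz and non-constant. Every non-constant Lipschitz function has order at least one. The scale in our theorem is defined by $\eps_1=1$ and $\eps_{\ell+1}=\eps_\ell^{\,k}/\sqrt{n_\ell}$, so that
\begin{equation}\label{eq:eps}
\eps_L=\prod_{m=1}^{L-1}n_m^{-k^{L-1-m}/2}.
\end{equation}
Let $n_*$ and $n^*$ be the smallest and largest hidden widths. For $A\subset\R^D$, let $\partial_\eps A$ be the set of points within distance $\eps$ of the boundary of $A$. We call the weights \emph{sub-Gaussian} if $\E\exp\{(\xi^{(\ell)}_{ij})^2/M\}\leq2$ for a constant $M$ and all $i,j,\ell$.

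\begin{theorem}\label{thm:main}
Let $\sigma$ be Lipschitz and of order at least $k$, let $K^{(2)}$ be invertible, and suppose that $\E|\xi_{ij}^{(\ell)}|^{2p}\leq M$ for some $p\geq2$ and all $i,j,\ell$. There are constants $\mathtt c,\mathtt C>0$, not depending on the hidden widths, with the following property. If
\begin{equation}\label{eq:widths}
\log(2n^*)\leq\mathtt c\,n_*,
\end{equation}
then there is an event $\cE$ with $\IP(\cE^c)\leq\mathtt Cn_*^{-p/2}$ such that, for every Borel set $A\subset\R^D$,
\begin{equation}\label{eq:main}
\bigl|\IP\bigl(F^{(L)}(\chi)\in A,\ \cE\bigr)-\IP\bigl(G^{(L)}(\chi)\in A\bigr)\bigr|
\leq\mathtt C\Bigl\{\frac{\vol(A)}{\sqrt{n_*}}+\vol(\partial_{\eps_L}A)\Bigr\}.
\end{equation}
For sub-Gaussian weights, $\cE$ can be taken to be the whole sample space.
\end{theorem}

For a cube of side $\delta\geq\eps_L$ in a bounded region, \eqref{eq:main} is a \emph{relative} error of order $n_*^{-1/2}+\eps_L/\delta$. This has the following consequences.

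\begin{corollary}\label{cor:main}
In the setting of Theorem~\ref{thm:main}, let $n_*\to\infty$ with $\log n^*=o(n_*)$, and let $\delta\to0$ with $\delta/\eps_L\to\infty$.
\begin{enumerate}
\item[(i)] If $Z$ is an independent standard Gaussian vector, then $F^{(L)}(\chi)+\delta Z$ converges to $G^{(L)}(\chi)$ in total variation.
\item[(ii)] For sub-Gaussian weights, $\delta^{-D}\,\IP(F^{(L)}(\chi)\in y+[0,\delta]^D)\to\varphi(y)$ uniformly in $y$, and every ball of radius $\eps_L$ has probability $O(\eps_L^D)$.
\item[(iii)] For sub-Gaussian weights, a splitting $\chi=(\chi',\chi'')$ and fixed $y$, the law of $F^{(L)}(\chi'')$ given $\|F^{(L)}(\chi')-y\|_\infty\leq\delta$ converges weakly to the law of $G^{(L)}(\chi'')$ given $G^{(L)}(\chi')=y$.
\end{enumerate}
\end{corollary}

The scale \eqref{eq:eps} is optimal up to a constant factor, for every order and depth.

\begin{proposition}\label{prop:sharp}
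In the setting of Theorem~\ref{thm:main}, let $\sigma$ consist of finitely many polynomial pieces with rational coefficients and largest degree $k$. Suppose that the $\xi_{ij}^{(\ell)}$ are integers, the vectors $x_a/\sqrt{n_0}$ are rational, and the hidden widths are perfect squares. Then, as $n_*\to\infty$, the bound \eqref{eq:main} fails if $\eps_L$ is replaced by any $o(\eps_L)$, and Corollary~\ref{cor:main}(i) fails whenever $\delta=O(\eps_L)$.
\end{proposition}

Our second theorem describes what happens at the critical scale for the ReLU $\sigma(z)=\max(z,0)$. Let all the $\xi^{(\ell)}_{ij}$ be copies of a bounded integer-valued variable $\xi$ whose possible values have greatest common divisor one. Let $q$ be the greatest common divisor of the differences of these values. For example, $q=2$ for binary weights $\pm1$, and $q=1$ for ternary weights $0,\pm1$. Let the inputs have non-negative integer entries, as digital images do. With $N_\ell=(n_0n_1\cdots n_{\ell-1})^{1/2}$, the matrix $N_\ell F^{(\ell)}(\chi)$ then has integer entries.

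The correction to the Gaussian density comes from a Markov chain on sublattices of $\Z^s$. For a coset $\cC\subset\Z^s$ of a sublattice of full rank, put
\[
\Gamma(\cC)=g_1\Z\times\cdots\times g_s\Z,\qquad g_a=\gcd\{y_a:y\in\cC\}.
\]
Let $\Lambda_1$ be the lattice generated by the possible values of $\sigma(N_1F^{(1)}_1)$. It has full rank because $K^{(2)}$ is invertible. Given $\Lambda_\ell$, choose $\cC_\ell$ uniformly among the $q^s$ cosets of $q\Lambda_\ell$ in $\Lambda_\ell$, and set $\Lambda_{\ell+1}=\Gamma(\cC_\ell)$. For $y\in\Z^{n_L\times s}$, define
\begin{equation}\label{eq:sing}
\mathfrak S(y)=\E\Bigl[\,[\Z^s:q\Lambda_{L-1}]^{n_L}\;\I[\text{every row of $y$ lies in }\cC_{L-1}]\Bigr].
\end{equation}

\begin{theorem}\label{thm:relu}
For the ReLU network just described, with $K^{(2)}$ invertible, there are constants $\mathtt c,\mathtt C>0$ such that \eqref{eq:widths} implies
\[
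\sup_{y\in\Z^{n_L\times s}}\Bigl|N_L^D\,\IP\bigl(N_LF^{(L)}(\chi)=y\bigr)-\mathfrak S(y)\,\varphi(y/N_L)\Bigr|\leq\frac{\mathtt C}{\sqrt{n_*}}.
\]
\end{theorem}

\begin{remark}
Take all hidden widths equal to $n$. For the ReLU and the hard tanh, $k=1$ and the scale is $n^{-(L-1)/2}$. For the hard swish $z\min\{6,\max(z+3,0)\}/6$, we have $k=2$ and the scale is $n^{-(2^{L-1}-1)/2}$, so the exponent grows exponentially with the depth. Proposition~\ref{prop:sharp} applies to these three activations, and to $\min\{1,\max(z,0)\}^k$ for general $k$. Smooth non-polynomial Lipschitz activations such as $\tanh$ have order at least $k$ for every $k$. For them, Theorem~\ref{thm:main} reaches every scale $n^{-r}$ as soon as $L\geq3$. We do not identify the exact superpolynomial scale for such activations.
\end{remark}

\begin{remark}
The factor $\mathfrak S$ plays the role of the singular series in the circle method. For binary weights, $n_0=n_L=s=1$ and $x_1=1$, each step of the chain doubles the lattice with probability $1/2$. Hence
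\[
\mathfrak S(y)=2^{-(L-2)}\sum_{0\leq j\leq L-2:\ 2^j\mid y}\binom{L-2}{j}2^j.
\]
In the bulk of the distribution, a multiple of $2^{L-2}$ is therefore asymptotically $3^{L-2}$ times as likely as a neighboring odd number. For ternary weights, $\mathfrak S\equiv1$ whenever $L\geq3$ and the entries of each input have greatest common divisor one.
\end{remark}

\begin{remark}
The bound of \citet{BR} needs no condition on the covariance or on the relative widths, but a local statement needs both. If $\sigma(z)=1-|z|$, $n_0=s=1$, $x_1=1$ and the weights are binary, then $F^{(2)}=0$, and $F^{(3)}$ lies on a lattice of spacing $2n_2^{-1/2}$ although $K^{(3)}=1$. So invertibility of $K^{(L)}$ would not suffice. For the ReLU with binary weights and $s=1$, the narrowest layer is entirely inactive with probability at least $2^{-n_*}$. Taking $A=\{0\}$ then shows that the sub-Gaussian form of \eqref{eq:main} forces $\log n^*=O(n_*)$.
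\end{remark}

The proof is an induction on the layers that alternates between space and frequency. Suppose a neuron is conditionally Gaussian down to scale $\eps$. We split it into $k$ independent blocks and move each block by a prescribed amount slightly larger than $\eps$. The resulting $k$th difference of $\sigma$ has size about $\eps^k$, which prevents the activated neuron from concentrating near any coarser lattice. Summing $n$ such neurons then gives a characteristic function that is exponentially small at frequencies between $\sqrt n$ and order $\sqrt n\,\eps^{-k}$. So the next layer is Gaussian down to scale $\eps^k/\sqrt n$.

\section{The proofs}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm. The positive constants $c,C$ may change from line to line, and depend neither on the hidden widths nor on $\mathtt c$. We use \eqref{eq:widths} finitely many times and in only two ways: to assume that $n_*$ exceeds a given constant, and to bound a term $(n^*)^Ce^{-cn_*}$ by $e^{-cn_*/2}$. The value of $\mathtt c$ is chosen last, so that all these steps are valid.

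Let $\cF_\ell$ be generated by $W^{(0)},\ldots,W^{(\ell-1)}$, with $\cF_0$ trivial, and put $H_j^{(\ell)}=\sigma(F^{(\ell)}_j)$. Given $\cF_{\ell-1}$, the vectors $H_j^{(\ell)}$ are i.i.d. Given $\cF_\ell$, the rows of $F^{(\ell+1)}(\chi)$ are i.i.d.\ copies of
\begin{equation}\label{eq:row}
F_1^{(\ell+1)}=n_\ell^{-1/2}\sum_{j=1}^{n_\ell}\xi^{(\ell)}_{1j}H_j^{(\ell)}.
\end{equation}
Set $\tau(x)=1-\cos x$. Since $\sqrt{2\tau(x)}=|1-e^{ix}|$, the function $\sqrt\tau$ is subadditive. Also $\tau(x)\geq x^2/5$ for $|x|\leq\pi$. Two standard tools, Lemmas~\ref{lem:stein} and~\ref{lem:smooth}, are proved in the last subsection.

\subsection{Error for a single layer}

In this subsection, $\xi_1,\ldots,\xi_m$ are independent and centered, with common variance $v>0$ and fourth moments bounded by a constant. With $\xi_j'$ an independent copy of $\xi_j$, put
\[
\Psi_j(x)=1-|\E e^{ix\xi_j}|^2=\E\,\tau\bigl(x(\xi_j-\xi_j')\bigr).
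\]
This function is $\sqrt{2v}$-Lipschitz. Taylor expansion gives a constant $x_0>0$ such that
\begin{equation}\label{eq:psi}
\Psi_j(x)\leq1\wedge vx^2\ \text{ for all }x,\qquad\Psi_j(x)\geq vx^2/2\ \text{ for }|x|\leq x_0.
\end{equation}
The Paley--Zygmund and Markov inequalities give a constant $b\geq1$ such that
\begin{equation}\label{eq:pz}
\IP(b^{-1}\leq|\xi_j-\xi_j'|\leq b)\geq c.
\end{equation}

For a list $h=(h_1,\ldots,h_m)$ of vectors in $\R^s$, let $S_h=m^{-1/2}\sum_j\xi_jh_j$, and let $f_h$ be its characteristic function. For a covariance matrix $K$, put $g_K(t)=e^{-\ip t{Kt}/2}$ and
\[
K_h=\frac vm\sum_{j=1}^mh_j^{\otimes2},\qquad\Delta(h,K)=\|K_h-K\|+m^{-3/2}\sum_{j=1}^m|h_j|^3.
\]
The first lemma compares $f_h$ with $g_K$ on a large set of frequencies, for a typical random list $h$.

\begin{lemma}\label{lem:layer}
Let $H=(H_1,\ldots,H_m)$ be i.i.d.\ vectors in $\R^s$, let $K$ be positive definite, and let $0<\kappa\leq1\leq T$. Let $\Omega$ be a closed set with $\{|\theta|\leq\kappa\}\subset\Omega\subset\{|\theta|\leq T\}$, and suppose that
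\begin{equation}\label{eq:hyp}
\E\bigl[\Psi_j(\ip\theta{H_1})\,\I[|H_1|\leq1/\kappa]\bigr]\geq\kappa(1\wedge|\theta|^2),\qquad\theta\in\Omega,\quad j=1,\ldots,m.
\end{equation}
Then, with probability at least $1-CT^se^{-cm}$,
\[
\int_{\sqrt m\,\Omega}|f_H(t)-g_K(t)|\,dt\leq C\bigl\{(\Delta(H,K)\wedge1)+T^se^{-cm}\bigr\}.
\]
The constants depend only on $\kappa,s,K,v$ and the fourth moment bound.
\end{lemma}

\begin{proof}
Consider the random function
\[
\overline\Psi(\theta)=\frac1m\sum_{j=1}^m\Psi_j(\ip\theta{H_j})\,\I[|H_j|\leq1/\kappa],
\]
which is $(\sqrt{2v}/\kappa)$-Lipschitz. Put $\theta_0=\kappa(1\wedge x_0)$ and $\Omega'=\{\theta\in\Omega:|\theta|\geq\theta_0\}$. On $\Omega'$ we have $\E\overline\Psi\geq\kappa\theta_0^2$. Apply Hoeffding's inequality at each point of a net of $\Omega'$ with small constant mesh and at most $CT^s$ points. With probability at least $1-CT^se^{-cm}$, this gives $\overline\Psi\geq\kappa\theta_0^2/2$ on all of $\Omega'$. For $0<|\theta|<\theta_0$, the bounds \eqref{eq:psi} imply
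\[
\overline\Psi(\theta)\geq\tfrac12(|\theta|/\theta_0)^2\,\overline\Psi(\theta_0\theta/|\theta|).
\]
So, on the same event and with $u_j=\ip t{H_j}/\sqrt m$,
\begin{equation}\label{eq:decay}
\sum_{j=1}^m\Psi_j(u_j)\geq c(m\wedge|t|^2),\qquad t\in\sqrt m\,\Omega.
\end{equation}

Fix $H$ in this event. Both $|\E e^{iu\xi_j}|$ and $e^{-vu^2/2}$ are at most $e^{-\Psi_j(u)/2}$. By \eqref{eq:decay} and the positive definiteness of $K$, each of $|f_H|$, $g_{K_H}$ and $g_K$ is at most $e^{-c(m\wedge|t|^2)}$ on $\sqrt m\,\Omega$. Moreover $|\E e^{iu\xi_j}-e^{-vu^2/2}|\leq C|u|^3$. Replacing the factors of $f_H$ one at a time, and using $\Psi_j\leq1$ for the omitted factor, we obtain
\[
|f_H(t)-g_{K_H}(t)|\leq Ce^{-c(m\wedge|t|^2)}\sum_j|u_j|^3.
\]
The mean value theorem gives
\[
|g_{K_H}(t)-g_K(t)|\leq\|K_H-K\|\,|t|^2e^{-c(m\wedge|t|^2)}.
\]
The part of the integral with $|t|\leq\sqrt m$ is therefore at most $C(\Delta(H,K)\wedge1)$. On the rest of the domain, the integrand is at most $2e^{-cm}$ and the volume is at most $C(T\sqrt m)^s$.
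\end{proof}

\subsection{Error for the covariances}

For each hidden layer, fix a partition of $\{1,\ldots,n_\ell\}$ into blocks $J_1,\ldots,J_k$ of size at least $n_\ell/(2k)$, and let $J_0=\{1,\ldots,n_\ell\}$. Taking $v=c_w^{(\ell)}$, define
\[
\Delta_\ell=\max_{0\leq i\leq k}\Delta\bigl((H_j^{(\ell)})_{j\in J_i},K^{(\ell+1)}\bigr).
\]

\begin{lemma}\label{lem:delta}
Under the hypotheses of Theorem~\ref{thm:main}, for $\ell=1,\ldots,L-1$ and every $\eta>0$,
\[
\E[\Delta_\ell\wedge1]\leq Cn_*^{-1/2},\qquad\IP(\Delta_\ell>\eta)\leq C_\eta n_*^{-p/2}.
\]
For sub-Gaussian weights, $\IP(\Delta_\ell>\eta)\leq C_\eta e^{-c_\eta n_*}$.
\end{lemma}

\begin{proof}
Put $\Delta_0=0$. Define $\Delta'_\ell$ in the same way as $\Delta_\ell$, but with $c_w^{(\ell)}\E[(H_1^{(\ell)})^{\otimes2}\mid\cF_{\ell-1}]$ in place of $K^{(\ell+1)}$. Then $\Delta_1=\Delta'_1$. For $\ell\geq2$, Lemma~\ref{lem:stein} with $K=K^{(\ell)}$ gives
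\begin{equation}\label{eq:rec}
\Delta_\ell\leq\Delta'_\ell+C\Delta_{\ell-1}\qquad\text{on }\{\Delta_{\ell-1}\leq1\}.
\end{equation}

Condition on $\cF_{\ell-1}$ and work on $\{\Delta_{\ell-1}\leq1\}$. The vector $F_1^{(\ell)}$ is a linear combination of independent weights whose squared coefficients have bounded sum. By the Marcinkiewicz--Zygmund inequality and the linear growth of $\sigma$, the $(2p)$th moment of $|H_1^{(\ell)}|$ is at most $C$. As $p\geq2$, the mean of $\Delta_\ell'$ is at most $Cn_\ell^{-1/2}$.

The same inequality bounds the $p$th moment of the covariance term in $\Delta'_\ell$ by $Cn_\ell^{-p/2}$. For the other term, on a block of size $m$, use
\[
m^{-3/2}\sum_j|H_j^{(\ell)}|^3\leq\frac{\max_j|H_j^{(\ell)}|}{\sqrt m}\cdot\frac1m\sum_j|H_j^{(\ell)}|^2.
\]
The last factor is bounded when the covariance term is at most one. The first factor exceeds $\eta$ with probability at most $C_\eta m^{1-p}\leq C_\eta m^{-p/2}$. Hence $\Delta'_\ell>\eta$ has conditional probability at most $C_\eta n_\ell^{-p/2}$.

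For sub-Gaussian weights, $H_1^{(\ell)}$ is conditionally sub-Gaussian with bounded norm. Bernstein's inequality and a union bound then improve the last estimate to $C_\eta e^{-c_\eta n_\ell}$. All three assertions now follow from \eqref{eq:rec} by induction on $\ell$.
\end{proof}

\subsection{The gain in resolution from the activation}

Call a random vector $H\in\R^s$ \emph{$(\kappa,T)$-spread} if
\[
\E\bigl[\tau(\ip\theta H)\,\I[|H|\leq1/\kappa]\bigr]\geq\kappa(1\wedge|\theta|^2)\qquad\text{for all }|\theta|\leq T.
\]
The next lemma is the source of the power $k$ in \eqref{eq:eps}. Taking differences over independent blocks is a form of Weyl differencing, used in probability by \citet{Gotze} and \citet{CTV}. Here the two copies of each block are coupled to lie a prescribed small distance apart, which is what makes very high frequencies accessible.

\begin{lemma}\label{lem:diff}
Let $\sigma$ have order at least $k$. There is $R=R(\sigma,k)$ such that, for every $\beta>0$, there are $\kappa,\rho_0>0$ depending only on $\sigma,k,s,\beta$ with the following property. Let $0<\rho\leq\rho_0$, and let $B_1,\ldots,B_k$ be independent random vectors in $\R^s$ such that
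\[
\IP(B_i\in Q)\geq\beta\rho^s\quad\text{for every $i$ and every half-open cube $Q\subset[-R,R]^s$ of side $\rho$.}
\]
Then $\sigma(B_1+\cdots+B_k)$ is $(\kappa,\kappa\rho^{-k})$-spread.
\end{lemma}

\begin{proof}
Let $I$ be an open interval on which $g=\sigma^{(k-1)}$ is Lipschitz and non-constant. Choose $z_0<z_1$ in $I$ with $g(z_0)\neq g(z_1)$, and put $R=|z_0|+|z_1|+3$. Let $\delta_0,\gamma\in(0,1)$ be small constants, to be fixed below, such that
\[
I_0:=[z_0-3k\delta_0,\ z_1+3k\delta_0]\subset I.
\]
We take $\rho_0=\gamma\delta_0$ and $\kappa\leq\rho_0^k$. Given $0<|\theta|\leq\kappa\rho^{-k}$, set $\delta=\delta_0(1\vee|\theta|)^{-1/k}$. Then
\begin{equation}\label{eq:step}
\rho\leq\gamma\delta,\qquad|\theta|\delta^k=\delta_0^k(1\wedge|\theta|).
\end{equation}
Relabel the coordinates so that $|\theta_1|\geq|\theta|/\sqrt s$, and let $e_1$ be the first basis vector.

\emph{The coupling.} Let $U_1$ be uniform on $[z_0,z_1]^s$, and let $U_2,\ldots,U_k$ be uniform on $[0,\delta_0]^s$. Partition $\R^s$ into half-open cubes of side $\rho$. Given $U_i$, and for $w\in\{0,1\}$, sample $B_i^w$ from the law of $B_i$ conditioned on the cube that contains $U_i+w\delta e_1$. Do this independently for different $i$.

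Every cube that can be selected lies in $[-R,R]^s$. It is selected with probability at most $C\rho^s$, and it has probability at least $\beta\rho^s$ under the law of $B_i$. So the law of $B_i^w$ is at most $C$ times that of $B_i$. For $\omega\in\{0,1\}^k$ put $S^\omega=\sum_iB_i^{\omega_i}$, and put $S=\sum_iB_i$. By independence,
\begin{equation}\label{eq:dom}
\IP(S^\omega\in\cdot\,)\leq C\,\IP(S\in\cdot\,),\qquad\text{and also}\qquad S^\omega\in I_0^s.
\end{equation}

\emph{The $k$th difference.} Write $|\omega|=\sum_i\omega_i$. If all the points $z+\sum_i\omega_id_i$ lie in $I$, then
\begin{align*}
\Phi(z;d_1,\ldots,d_k)&:=\sum_\omega(-1)^{k-|\omega|}\sigma\Bigl(z+\sum_i\omega_id_i\Bigr)\\
&=d_2\cdots d_k\int_{[0,1]^{k-1}}\Bigl\{g\Bigl(z+d_1+\sum_{i\geq2}u_id_i\Bigr)-g\Bigl(z+\sum_{i\geq2}u_id_i\Bigr)\Bigr\}\,du,
\end{align*}
where for $k=1$ there is no prefactor and no integration. Consider
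\[
X=\sum_\omega(-1)^{k-|\omega|}\ip\theta{\sigma(S^\omega)}
=\sum_{a=1}^s\theta_a\,\Phi\bigl(S^{0}_a;\,B^1_{1a}-B^0_{1a},\ldots,B^1_{ka}-B^0_{ka}\bigr),
\]
where $S^0$ corresponds to $\omega=(0,\ldots,0)$. Each coordinate of $B_i^1-B_i^0-\delta e_1$ is at most $2\rho$ in absolute value. Also $|S_1^0-V|\leq k\rho$, where $V$ is the first coordinate of $\sum_iU_i$. Since $g$ is Lipschitz, the integral formula shows that the values of $\Phi$ with $a\neq1$ are $O(\rho^k)$. It also shows that the value with $a=1$ is $\Phi(V;\delta,\ldots,\delta)+O(\rho\delta^{k-1})$. Thus
\begin{equation}\label{eq:X}
|X-\theta_1\Phi(V;\delta,\ldots,\delta)|\leq C_1\gamma|\theta|\delta^k,\qquad|X|\leq C_1|\theta|\delta^k,
\end{equation}
where $C_1$ depends only on $k$, $s$ and the Lipschitz constant of $g$.

To find the mean of $\Phi(V;\delta,\ldots,\delta)$, we average over $U_1$ first. For $0\leq y\leq2(k-1)\delta_0$,
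\begin{align*}
\int_{z_0}^{z_1}\{g(z+y+\delta)-g(z+y)\}\,dz&=\int_0^\delta\{g(z_1+y+u)-g(z_0+y+u)\}\,du\\
&=\delta\{g(z_1)-g(z_0)+O(\delta_0)\}.
\end{align*}
For small $\delta_0$ it follows that
\[
|\E\Phi(V;\delta,\ldots,\delta)|\geq c_1\delta^k,\qquad c_1=\frac{|g(z_1)-g(z_0)|}{2(z_1-z_0)}.
\]
Fix such a $\delta_0$ with $C_1\delta_0^k\leq1$, and fix $\gamma\leq c_1/(2C_1\sqrt s)$. Then \eqref{eq:step} and \eqref{eq:X} give $|X|\leq1$ and $|\E X|\geq c(1\wedge|\theta|)$. By the subadditivity of $\sqrt\tau$ and \eqref{eq:dom},
\[
c(1\wedge|\theta|^2)\leq\tfrac15\E X^2\leq\E\tau(X)\leq2^k\sum_\omega\E\tau\bigl(\ip\theta{\sigma(S^\omega)}\bigr)
\leq C\,\E\bigl[\tau(\ip\theta{\sigma(S)})\,\I[S\in I_0^s]\bigr].
\]
Since $\sigma$ is bounded on $I_0$, the lemma follows for small enough $\kappa$.
\end{proof}

We can now run the induction over the layers.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
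Call an event \emph{likely} if its complement has probability at most $Cn_*^{-p/2}$, and at most $Ce^{-cn_*}$ in the sub-Gaussian case. The induction statement at level $\ell=1,\ldots,L-1$ is the following.
\begin{quote}
There are a constant $\kappa>0$ and a likely event $\cE_{\ell-1}\in\cF_{\ell-1}$ on which the conditional law of $H_1^{(\ell)}$ given $\cF_{\ell-1}$ is $(\kappa,\kappa\eps_\ell^{-k})$-spread.
\end{quote}
For $\ell=1$, the invertibility of $K^{(2)}$ gives a constant $R'$ with
\[
\E\bigl[\ip\theta{H_1^{(1)}}^2\,\I[|H_1^{(1)}|\leq R']\bigr]\geq c|\theta|^2.
\]
For $|\theta|\leq1/R'$ we may use $\tau(x)\geq x^2/5$, and the statement follows because $\eps_1=1$.

Suppose the statement holds at level $\ell$. Apply the spread property at the frequencies $(\xi_j-\xi_j')\theta$, with $\xi_j=\xi_{1j}^{(\ell)}$, and use \eqref{eq:pz}. This shows that on $\cE_{\ell-1}$, the hypothesis \eqref{eq:hyp} holds conditionally with a smaller constant $\kappa'$, with $\Omega=\{|\theta|\leq\kappa'\eps_\ell^{-k}\}$, and with $T=\eps_\ell^{-k}\leq(n^*)^C$. For $i=0,\ldots,k$, let
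\[
S_i=|J_i|^{-1/2}\sum_{j\in J_i}\xi^{(\ell)}_{1j}H_j^{(\ell)},
\]
and let $f_i$ be its conditional characteristic function given $\cF_\ell$. Note that $|J_i|^{1/2}\eps_\ell^{-k}\geq c/\eps_{\ell+1}$. By Lemma~\ref{lem:layer} and \eqref{eq:widths}, there is a likely event $\cE_\ell'\in\cF_\ell$ on which
\begin{equation}\label{eq:fourier}
\int_{|t|\leq c/\eps_{\ell+1}}|f_i(t)-g_{K^{(\ell+1)}}(t)|\,dt\leq C\{(\Delta_\ell\wedge1)+e^{-cn_*}\},\qquad i=0,\ldots,k.
\end{equation}

If $\ell\leq L-2$, put $\cE_\ell=\cE'_\ell\cap\{\Delta_\ell\leq\eta\}$. By Lemma~\ref{lem:delta}, this event is likely for any fixed $\eta>0$. By \eqref{eq:row}, we have $F_1^{(\ell+1)}=B_1+\cdots+B_k$, where the vectors $B_i=(|J_i|/n_\ell)^{1/2}S_i$ are independent given $\cF_\ell$. The scaling factors lie in $[(2k)^{-1/2},1]$.

Let $\rho=\lambda\eps_{\ell+1}$ with $\lambda\geq1$, and let $Q\subset[-R,R]^s$ be a cube of side $\rho$. The Gaussian density with covariance $K^{(\ell+1)}$ is bounded below on bounded sets. So \eqref{eq:fourier} and the smoothing Lemma~\ref{lem:smooth} give, on $\cE_\ell$,
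\[
\IP(B_i\in Q\mid\cF_\ell)\geq\rho^s\bigl\{c-C(\eta+e^{-cn_*}+\lambda^{-1})\bigr\},
\]
with constants that do not depend on $\eta$ or $\lambda$. Fix $\eta$ small and $\lambda$ large. For large $n_*$, the right-hand side is at least a constant multiple of $\rho^s$, and $\rho\leq\lambda n_*^{-1/2}$ is as small as we wish. Lemma~\ref{lem:diff} now gives the statement at level $\ell+1$, completing the induction.

Take $\cE=\cE'_{L-1}$. Given $\cF_{L-1}$, the characteristic function of $F^{(L)}(\chi)$ is $\prod_{j\leq n_L}f_0(t_j)$. By \eqref{eq:fourier}, the integral of $|f_0|$ over $\{|t|\leq c/\eps_L\}$ is bounded on $\cE$. Replacing the factors one at a time therefore extends \eqref{eq:fourier} to the characteristic functions of $F^{(L)}(\chi)$ and $G^{(L)}(\chi)$ on $\R^D$. Lemma~\ref{lem:smooth} gives, on $\cE$,
\begin{multline*}
\bigl|\IP(F^{(L)}(\chi)\in A\mid\cF_{L-1})-\IP(G^{(L)}(\chi)\in A)\bigr|\\
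\leq C\{(\Delta_{L-1}\wedge1)+e^{-cn_*}\}\vol(A)+C\vol(\partial_{\eps_L}A).
\end{multline*}
Integrate over $\cE$, apply Lemma~\ref{lem:delta}, and note that $\IP(\cE^c)\IP(G^{(L)}(\chi)\in A)\leq Cn_*^{-1}\vol(A)$. This proves \eqref{eq:main}.

For sub-Gaussian weights, \eqref{eq:widths} gives $\IP(\cE^c)\leq Ce^{-cn_*}\leq C\eps_L^D$. This is at most $C\vol(\partial_{\eps_L}A)$ unless $A$ is $\emptyset$ or $\R^D$, and those two cases are trivial. So $\cE$ can be removed.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
For (i), the law of $F^{(L)}(\chi)+\delta Z$ restricted to $\cE$ has density
\[
y\mapsto\int_0^\infty\IP\bigl(|F^{(L)}(\chi)-y|\leq r,\ \cE\bigr)\,\frac{re^{-r^2/(2\delta^2)}}{(2\pi)^{D/2}\delta^{D+2}}\,dr.
\]
For a ball of radius $r$, the error in \eqref{eq:main} is at most $C\{n_*^{-1/2}r^D+\eps_L(r+\eps_L)^{D-1}\}$. So this density is within $C(n_*^{-1/2}+\eps_L/\delta)$ of that of $G^{(L)}(\chi)+\delta Z$. It therefore converges pointwise to $\varphi$, and Scheff\'e's lemma applies.

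Part (ii) is \eqref{eq:main} for cubes and balls. For (iii), let $Q$ be the cube of side $2\delta$ centered at $y$, and let $E$ be a fixed bounded box. The error in \eqref{eq:main} for $A=Q\times E$ is $o(\vol Q)$. So is the error for $A=Q$ with the inputs $\chi'$, whose covariance is a principal submatrix of $K^{(2)}$ and hence invertible. Dividing the two estimates gives convergence of the conditional probabilities of all bounded boxes, and hence weak convergence.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Each $1/\eps_\ell$ is an integer. We claim that the entries of $F^{(\ell)}(\chi)$ lie in $(\eps_\ell/M_\ell)\Z$, for positive integers $M_\ell$ not depending on the hidden widths. This holds for $\ell=1$. Let $d$ be a common denominator of the coefficients of $\sigma$. Then $\sigma$ maps $(\eps_\ell/M_\ell)\Z$ into $d^{-1}(\eps_\ell/M_\ell)^k\Z$, so we may take $M_{\ell+1}=dM_\ell^k$.

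The open cube $A=(0,\eps_L/M_L)^D$ thus has probability zero for the network, while its Gaussian probability is asymptotic to $\varphi(0)\vol(A)$. This proves the first assertion. For the second, consider the bounded test function $y\mapsto\cos(2\pi M_Ly_{11}/\eps_L)$. Its mean under $F^{(L)}(\chi)+\delta Z$ is $\exp(-2\pi^2M_L^2\delta^2/\eps_L^2)$, which stays away from zero. Its mean under $G^{(L)}(\chi)$ tends to zero.
\end{proof}

\subsection{Point probabilities for ReLU networks}

We now work in the setting of Theorem~\ref{thm:relu}, with $k=1$. To recover point probabilities we must control the characteristic function on a whole period. For a lattice $\Lambda\subset\Z^s$ of full rank, let
\[
\Lambda^*=\{\alpha\in\R^s:\ip\alpha x\in2\pi\Z\text{ for all }x\in\Lambda\},
\]
and let $V(\Lambda)$ be the closed Voronoi cell of $\Lambda^*$ at the origin. Its volume is $(2\pi)^s/[\Z^s:\Lambda]$, and $V(q\Lambda)=V(\Lambda)/q$. Say that a $\Lambda$-valued random vector $X$ \emph{fills $\Lambda$ at scale $N$}, with constant $\kappa$, if $\IP(X=0)\geq\kappa$ and
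\begin{equation}\label{eq:fill}
\E\bigl[\tau(\ip\alpha X)\,\I[|X|\leq N/\kappa]\bigr]\geq\kappa(1\wedge N^2|\alpha|^2),\qquad\alpha\in V(\Lambda).
\end{equation}
The following lemma takes the place of Lemma~\ref{lem:diff}.

\begin{lemma}\label{lem:fill}
Let $\cC\subset\Z^s$ be a coset of a lattice of full rank. Let $Y$ be a $\cC$-valued random vector with $\IP(Y=y)\geq\beta N^{-s}$ for all $y\in\cC\cap[-N,N]^s$, where $\beta>0$. If $N$ is large enough in terms of $\cC$, then $\sigma(Y)$ fills $\Gamma(\cC)$ at scale $N$, with a constant depending only on $\cC$ and $\beta$.
\end{lemma}

\begin{proof}
The $a$th coordinate of $\sigma(Y)$ is $0$ or $Y_a$, so $\sigma(Y)\in\Gamma(\cC)$. The set $\cC$ is invariant under translation by $b\Z^s$ for some positive integer $b$. Hence it has at least $cN^s$ points in $[-N,0]^s$, which gives $\IP(\sigma(Y)=0)\geq c$.

Fix a coordinate $a$. The $a$th coordinates of the points of $\cC$ form a progression $u+d\Z$, with $1\leq u\leq d$ and $\gcd(u,d)=g_a$. Put $m=\lfloor N/d\rfloor\geq2$. By periodicity, for each $0\leq j<m$ there are at least $cN^{s-1}$ points of $\cC$ with $a$th coordinate $u+jd$ and all other coordinates in $[-N,0]$. Thus
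\[
\IP\bigl(\sigma(Y)=(u+jd)e_a\bigr)\geq c/N,\qquad0\leq j<m.
\]
Since $V(\Gamma(\cC))=\prod_a[-\pi/g_a,\pi/g_a]$, the bound \eqref{eq:fill} follows by summing over $a$, once we show that
\begin{equation}\label{eq:prog}
\bar\tau:=\frac1m\sum_{j=0}^{m-1}\tau\bigl(\alpha(u+jd)\bigr)\geq c(1\wedge m^2\alpha^2),\qquad|\alpha|\leq\pi/g_a.
\end{equation}

The usual bound for a geometric sum gives
\[
\bar\tau\geq1-\Bigl|\frac1m\sum_{j=0}^{m-1}e^{ij\alpha d}\Bigr|\geq c\{1\wedge m^2\tau(\alpha d)\}.
\]
We may assume that $\bar\tau$ is below a small constant, and then $m^2\tau(\alpha d)\leq C\bar\tau$. Some $j<m$ has $\tau(\alpha(u+jd))\leq\bar\tau$, so subadditivity of $\sqrt\tau$ yields $\tau(\alpha u)\leq C\bar\tau$. As $g_a$ is an integer combination of $u$ and $d$, also $\tau(\alpha g_a)\leq C\bar\tau$. Because $|\alpha g_a|\leq\pi$, this forces $\alpha^2\leq C\bar\tau$, and in particular $|\alpha d|\leq\pi$. Finally $m^2\alpha^2\leq5m^2\tau(\alpha d)\leq C\bar\tau$, which is \eqref{eq:prog}.
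\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relu}]
Put $Y_j^{(\ell)}=N_\ell F_j^{(\ell)}$ and $X_j^{(\ell)}=\sigma(Y_j^{(\ell)})=N_\ell H_j^{(\ell)}$, so that $Y_i^{(\ell+1)}=\sum_j\xi_{ij}^{(\ell)}X_j^{(\ell)}$. Let $r$ be a possible value of $\xi$. Then $\xi\equiv r\pmod q$ and $\gcd(r,q)=1$. Define
\[
\widehat\Lambda_1=\Lambda_1,\qquad\widehat\cC_\ell=r\sum_{j=1}^{n_\ell}X_j^{(\ell)}+q\widehat\Lambda_\ell,\qquad\widehat\Lambda_{\ell+1}=\Gamma(\widehat\cC_\ell).
\]
By induction, $\widehat\Lambda_\ell$ is $\cF_{\ell-1}$-measurable, every $X_j^{(\ell)}$ lies in $\widehat\Lambda_\ell$, and every $Y_i^{(\ell+1)}$ lies in $\widehat\cC_\ell$. There are only $q^s$ possibilities at each step. So these lattices and cosets range over a finite set that does not depend on the hidden widths, and constants depending on them are harmless.

The induction statement at level $\ell=1,\ldots,L-1$ is now the following.
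\begin{quote}
On an event in $\cF_{\ell-1}$ of probability at least $1-Ce^{-cn_*}$, the conditional law of $X_1^{(\ell)}$ given $\cF_{\ell-1}$ fills $\widehat\Lambda_\ell$ at scale $N_\ell$, with a fixed constant.
\end{quote}
For $\ell=1$, we have $X_1^{(1)}=0$ whenever the first row of $W^{(0)}$ is negative, since the inputs are non-negative. The function $\alpha\mapsto\E\tau(\ip\alpha{X_1^{(1)}})$ is continuous and vanishes exactly on $\Lambda_1^*$. Near zero it is at least $c|\alpha|^2$, because $K^{(2)}$ is invertible. As $X_1^{(1)}$ is bounded and $V(\Lambda_1)$ is compact, \eqref{eq:fill} follows.

Suppose the statement holds at level $\ell$. Since $q$ is an integer combination of possible values of $\xi-\xi'$, subadditivity gives $\Psi_j(x)\geq c\,\tau(qx)$. Substituting $\theta=N_\ell\alpha/q$ in \eqref{eq:fill} shows that \eqref{eq:hyp} holds with $\Omega=N_\ell V(q\widehat\Lambda_\ell)$ and $T=CN_\ell$. Let $f$ be the conditional characteristic function of $F_1^{(\ell+1)}$ given $\cF_\ell$. For $y\in\widehat\cC_\ell$, Fourier inversion on the lattice $q\widehat\Lambda_\ell$ reads
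\[
N_{\ell+1}^s\,\IP(Y_1^{(\ell+1)}=y\mid\cF_\ell)=\frac{[\Z^s:q\widehat\Lambda_\ell]}{(2\pi)^s}\int_{\sqrt{n_\ell}\,\Omega}e^{-i\ip ty/N_{\ell+1}}f(t)\,dt.
\]
The domain contains a centered ball of radius $c\sqrt{n_\ell}$, outside of which the integral of $g_{K^{(\ell+1)}}$ is at most $Ce^{-cn_\ell}$. Let $\varphi_{\ell+1}$ be the density of $G_1^{(\ell+1)}$. By Lemma~\ref{lem:layer} and \eqref{eq:widths}, with probability at least $1-Ce^{-cn_*}$,
\begin{multline}\label{eq:llt}
\sup_{y\in\Z^s}\Bigl|N_{\ell+1}^s\,\IP(Y_1^{(\ell+1)}=y\mid\cF_\ell)-[\Z^s:q\widehat\Lambda_\ell]\,\I[y\in\widehat\cC_\ell]\,\varphi_{\ell+1}(y/N_{\ell+1})\Bigr|\\
\leq C\{(\Delta_\ell\wedge1)+e^{-cn_*}\}.
\end{multline}
If also $\Delta_\ell\leq\eta$ for a small constant $\eta$, then $Y_1^{(\ell+1)}$ satisfies the hypothesis of Lemma~\ref{lem:fill} with $\cC=\widehat\cC_\ell$ and $N=N_{\ell+1}$. By Lemma~\ref{lem:delta}, this completes the induction.

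It remains to identify the law of the cosets. A non-trivial character of $\widehat\Lambda_\ell/q\widehat\Lambda_\ell$ has the form $x\mapsto e^{i\ip\alpha x}$, with $\alpha\in V(\widehat\Lambda_\ell)$ and $|\alpha|\geq c$. If $X$ fills $\widehat\Lambda_\ell$ at scale $N_\ell$ and $X'$ is an independent copy, then
\[
1-|\E e^{i\ip\alpha X}|^2=\E\tau(\ip\alpha{X-X'})\geq\IP(X'=0)\,\E\tau(\ip\alpha X)\geq c.
\]
So, on the event in the induction statement, the conditional law of $\sum_jX_j^{(\ell)}$ modulo $q\widehat\Lambda_\ell$ is within $Ce^{-cn_\ell}$ of uniform. Multiplication by $r$ permutes the cosets. Therefore the law of $(\widehat\Lambda_\ell,\widehat\cC_\ell)_{\ell\leq L-1}$ is within $Ce^{-cn_*}$ in total variation of that of the chain $(\Lambda_\ell,\cC_\ell)_{\ell\leq L-1}$.

Finally, the rows of the output are independent given $\cF_{L-1}$. Multiply the estimates \eqref{eq:llt} with $\ell=L-1$ over the $n_L$ rows, noting that all factors are bounded, and take expectations. The exceptional event contributes at most $CN_L^De^{-cn_*}$, which is exponentially small by \eqref{eq:widths}. The error terms contribute at most $Cn_*^{-1/2}$ by Lemma~\ref{lem:delta}. By \eqref{eq:sing}, the main term is $\mathfrak S(y)\varphi(y/N_L)+O(e^{-cn_*})$.
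\end{proof}

\subsection{Stein's method and smoothing results}

The first lemma passes the covariance error from one layer to the next. Stein's equation for a product of two Lipschitz functions was analyzed for this purpose by \citet{Ca}. We include a short proof of the form we need. For the solution formula, see \citet{Meckes}.

\begin{lemma}\label{lem:stein}
In the notation of Section~2.1, let $Z$ be a centered Gaussian vector with positive definite covariance $K$, and let $\sigma$ be Lipschitz. If $\Delta(h,K)\leq1$, then
\[
\bigl\|\E\sigma(S_h)^{\otimes2}-\E\sigma(Z)^{\otimes2}\bigr\|\leq C\Delta(h,K).
\]
\end{lemma}

\begin{proof}
The constants below depend on $\sigma$ only through bounds on $|\sigma(0)|$ and its Lipschitz constant, so by mollification we may take $\sigma$ smooth. Fix $a,b$ and put $\zeta(z)=\sigma(z_a)\sigma(z_b)$. The function
\[
u(z)=-\int_0^\infty\bigl\{\E\zeta(e^{-t}z+\sqrt{1-e^{-2t}}\,Z)-\E\zeta(Z)\bigr\}\,dt
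\]
depends only on $z_a$ and $z_b$, and solves
\begin{equation}\label{eq:stein}
\sum_{i,j}K_{ij}\partial_{ij}u(z)-\ip z{\nabla u(z)}=\zeta(z)-\E\zeta(Z).
\end{equation}
When differentiating $u$, one derivative can be moved onto the Gaussian density, at the cost of a factor $(1-e^{-2t})^{-1/2}$ that is integrable at zero. Since $|\nabla\zeta(z)|\leq C(1+|z|)$, the first and second derivatives of $u$ are at most $C(1+|z|)$. If $a\neq b$, then $|\partial_{ab}\zeta|\leq C$, and so $\partial_{aab}u$ and $\partial_{abb}u$ are bounded.

Differentiating \eqref{eq:stein} in $z_a$ expresses $K_{aa}\partial_{aaa}u$ through the quantities just bounded. This gives $|\partial_{aaa}u|\leq C(1+|z|)^2$, and likewise for $\partial_{bbb}u$. Using the third derivatives when $|x|\leq1$ and the second derivatives otherwise, we get
\[
\|\nabla^2u(z+x)-\nabla^2u(z)\|\leq C|x|(1+|z|)^2,\qquad x,z\in\R^s.
\]

Put $X_j=\xi_jh_j/\sqrt m$. The vector $S_h-X_j$ is independent of $X_j$ and has bounded second moment. Expanding $\nabla u$ about it, and using the last display twice, gives
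\[
\E\ip{X_j}{\nabla u(S_h)}=\operatorname{tr}\bigl(\E[X_j^{\otimes2}]\,\E\nabla^2u(S_h)\bigr)+O(\E|X_j|^3).
\]
Summing over $j$ and using \eqref{eq:stein}, we find
\[
\E\zeta(S_h)-\E\zeta(Z)=\operatorname{tr}\bigl((K-K_h)\,\E\nabla^2u(S_h)\bigr)+O\Bigl(m^{-3/2}\sum_j|h_j|^3\Bigr),
\]
which is at most $C\Delta(h,K)$ in absolute value.
\end{proof}

The second lemma is a local version of the classical smoothing argument of \citet{Esseen}.

\begin{lemma}[Smoothing lemma]\label{lem:smooth}
Let $X\in\R^d$ have characteristic function $f$, and let $Z$ be a centered Gaussian vector with positive definite covariance $K$. For $\eps,\kappa>0$ put $\mathcal I=\int_{|t|\leq\kappa/\eps}|f(t)-g_K(t)|\,dt$. Then, for every Borel set $A$,
\[
|\IP(X\in A)-\IP(Z\in A)|\leq\mathcal I\vol(A)+C(1+\mathcal I)\vol(\partial_\eps A),
\]
where $C$ depends only on $d$, $K$ and $\kappa$.
\end{lemma}

\begin{proof}
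Let $\Theta$ be independent of $X$ and $Z$, with i.i.d.\ coordinates whose density is proportional to $(\sin(bu)/u)^{2d+2}$. For small $b>0$, the characteristic function of $\Theta$ vanishes outside $\{|t|\leq\kappa\}$, its density is bounded below on the unit ball, and $\E|\Theta|^d<\infty$.

By Fourier inversion, the densities of $X+\eps\Theta$ and $Z+\eps\Theta$ differ by at most $\mathcal I$ everywhere. So their probabilities of $A$ differ by at most $\mathcal I\vol(A)$. It also follows that the density of $X+\eps\Theta$ is at most $C(1+\mathcal I)$. At a point $y$ this density is at least $c\eps^{-d}\,\IP(|X-y|\leq\eps)$, and therefore
\begin{equation}\label{eq:ball}
\sup_y\IP(|X-y|\leq\eps)\leq C(1+\mathcal I)\eps^d.
\end{equation}

We may assume that $\vol(\partial_\eps A)$ is finite. A maximal $2\eps$-separated subset of $\partial A$ has at most $C\eps^{-d}\vol(\partial_\eps A)$ points. Hence, for $r\geq0$, the set $\partial_{r\eps}A$ is covered by $C(1+r)^d\eps^{-d}\vol(\partial_\eps A)$ balls of radius $\eps$. If exactly one of $X$ and $X+\eps\Theta$ lies in $A$, then $X\in\partial_{|\Theta|\eps}A$. Conditioning on $\Theta$ and applying \eqref{eq:ball} gives
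\[
|\IP(X\in A)-\IP(X+\eps\Theta\in A)|\leq C(1+\mathcal I)\,\E(1+|\Theta|)^d\,\vol(\partial_\eps A).
\]
The same bound holds for $Z$, which also satisfies \eqref{eq:ball}. The triangle inequality finishes the proof.
\end{proof}

\end{document}
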